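# Signed copies of one exact sample for estimating Shapley effects under dependent inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In pick-freeze estimation of Shapley effects, the outer draw is already an exact sample from every conditional law that must be simulated. We ask whether this one sample can be turned into two. Suppose that a target is accessible through a proposal and unnormalized weights, with no bound or higher moment assumed. We show that $m$ exact samples can be turned into $n>m$ independent ones, exactly in expectation, by a signed combination of two tuples with total weight at most $2n/m-1$. No smaller constant is possible. This gives an unbiased estimator of all $d$ Shapley effects from at most $2d+1$ model evaluations. The variance of each component is at most an absolute constant times the fourth central moment of the output, whatever the input dependence. For bounded responses, a randomized version has finite variance and finite expected work once the weights have a moment of order $3/2$. This covers a two-input hierarchical model in which coupled unbiased MCMC with the same proposal has infinite variance.

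**Keywords.** Shapley effects, dependent inputs, unbiased estimation, rejection sampling, signed measures

**MSC codes.** 65C05, 65C40, 62J10

## 1. Introduction

Shapley effects divide the variance of a model output among its inputs, and they remain meaningful when the inputs are dependent [13, 16]. Their pick-freeze estimators compare the response at an outer draw $X$ with the response at an independent conditional copy, in which some coordinates of $X$ are retained. For independent inputs, this copy is obtained by swapping coordinates [7]. For hierarchical models, $X$ is easy to generate, but the copy requires sampling from a posterior distribution.

Hirono and Goda [10] replace the copy by coupled Markov chains and remove the bias by a telescoping correction [6, 11]. The correction has one term for each step before the chains meet. Both the number of model evaluations and the variance therefore depend on meeting times. Their variance bound requires the meeting tails to be integrable over the outer draw. In their flood and material models, they verify this through an upper bound on the importance weights. As they note, such a bound also permits exact rejection sampling.

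This setting has a feature that ordinary posterior simulation lacks. Given the retained coordinates, $X$ itself is an exact sample from the conditional target. Pick-freeze estimation needs two independent samples, and one of them comes for free. *Can the first be used to produce the second, when no bound on the weights is available?*

We show that it cannot with nonnegative weights, but that it can with the weights $2$ and $-1$. The idea is to use the importance weight of $X$ as the rejection envelope. Divide the weights into dyadic bands, and draw $Z$ from the target restricted to the band of $X$ and those below it. If $Z$ falls in a lower band than $X$, draw one more point $Z'$ from the target restricted to the lower bands. Then

$$
A=\begin{cases}\tfrac12\{f(X)-f(Z)\}^2,& \text{if } Z \text{ is in the band of } X,\\[2pt] \{f(X)-f(Z)\}\{f(X)-f(Z')\},&\text{otherwise,}\end{cases}\tag{1.1}
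$$

is exactly unbiased for the conditional variance of the response $f$. No correction is needed for the part of the target above the envelope.

The closest earlier methods remove the bias of importance sampling by couplings or multilevel expansions. Deligiannidis et al. [3] analyze coupled independence samplers with unbounded weights and apply them to nested expectations. Hironaka et al. [9] obtain the canonical Monte Carlo rate for a nested posterior expectation when the weights have a moment of order greater than two. A second moment is already needed for the independence sampler to have finite asymptotic variance for all bounded functions [4]. The variance bound for (1.1) involves no moment of the weights. Order $3/2$ suffices to make both variance and work finite.

Several ingredients have precedents. Caffo et al. [2] estimate a rejection envelope from observed weights and obtain asymptotically correct samples. Grosse et al. [8] use the exact posterior sample supplied by forward simulation to bound marginal likelihoods. The variance decomposition behind (1.1) is a banded form of the classical Hardy-operator identity $\int_0^1\{g(t)-t^{-1}\int_0^tg\}^2dt=\mathbb V[g]$; see [5]. Approximate enlargement of a sample is studied in [1], and signed copying of quantum states in [14]. To our knowledge, the exact construction below and its optimal constant are new.

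Section 2 fixes notation. Section 3 constructs the signed copies and proves their optimality. Section 4 applies them to Shapley effects, Section 5 treats two examples, and Section 6 discusses limitations.

## 2. Preliminaries

All spaces are standard Borel. We write $\mu(h)=\int h\,d\mu$, and $\|S\|$ for the total variation norm of a signed measure, so that probability measures have norm one.

### 2.1. Shapley effects

Let $X=(X_1,\dots,X_d)\sim\rho$ and $f\in L^2(\rho)$. For $u\subseteq[d]$, put $C(u)=\mathbb E[\mathbb V[f(X)\mid X_{-u}]]$. Let $\pi$ be a uniform permutation of $[d]$, and let $U_\ell=\{\pi(1),\dots,\pi(\ell)\}$. The unnormalized Shapley effects are [16]

$$
\phi_j=\mathbb E\big[C(U_\ell)-C(U_{\ell-1})\big],\qquad \ell=\pi^{-1}(j).\tag{2.1}
$$

For bounded $f$, we write $\omega=\sup f-\inf f$.

### 2.2. Weighted proposals and truncated targets

Let $q$ be a probability law that we can sample, and let $w\ge0$ be a function that we can evaluate, with $0<q(w)<\infty$. The target is $\mu=Wq$, where $W=w/q(w)$. The constant $q(w)$ is unknown.

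The *band* of a point with $w(z)>0$ is $\kappa(z)=\lceil\log_2w(z)\rceil$. For $k\in\mathbb Z$, set

$$
F_k=\mu(\kappa\le k),\qquad p_k=F_k-F_{k-1},\qquad \lambda_k=2^k/q(w).
$$

Note that $\lambda_{\kappa(z)}\le 2W(z)$. When $F_k>0$, let $r_k=F_{k-1}/F_k$ and $\mu_k=\mu(\,\cdot\mid\kappa\le k)$.

The truncated target $\mu_k$ can be sampled exactly. Draw $z\sim q$ and a uniform $V\in(0,1)$, and repeat until

$$
2^kV<w(z)\le2^k.\tag{2.2}
$$

The accepted point has law $\mu_k$, and the expected number of proposals is $\lambda_k/F_k$.

## 3. Signed copies of exact samples

Fix integers $1\le m<n$. For $0\le J\le n$, let

$$
a_J=1-\binom{n-J}{m}\Big/\binom nm .
$$

This is the probability that a uniform $m$-subset of $[n]$ meets a given $J$-subset. In particular, $a_J\ge\max(m,J)/n$ for $J\ge1$, and $a_J=J/n$ when $m=1$.

> **Algorithm 3.1 (From $m$ exact samples to $n$ signed copies).**
>
> *Input:* independent $Z_1,\dots,Z_m\sim\mu$.
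>
> 1. Set $K=\max_{i\le m}\kappa(Z_i)$. Draw $Z_{m+1},\dots,Z_n$ independently from $\mu_K$ by (2.2), and put $\mathbf Z=(Z_1,\dots,Z_n)$.
> 2. Let $J$ be the number of entries of $\mathbf Z$ in band $K$, and let $g=1/a_J-1$. If $m=1$ and $g<1$, draw $G\sim\mathrm{Bernoulli}(g)$. Otherwise set $G=g$.
> 3. If $G>0$, form $\mathbf Z'$ by replacing each entry of $\mathbf Z$ in band $K$ with a fresh draw from $\mu_{K-1}$. Otherwise set $\mathbf Z'=\mathbf Z$.
> 4. Reorder $\mathbf Z$ and $\mathbf Z'$ by one common uniform permutation.
>
> *Output:* $S=(1+G)\,\delta_{\mathbf Z}-G\,\delta_{\mathbf Z'}$.

Almost surely $F_K>0$. If $G>0$, then $J<n$, so some entry lies below band $K$ and $F_{K-1}>0$ almost surely. The algorithm therefore terminates almost surely. The Bernoulli draw in step 2 serves only to save work.

### 3.1. Unbiasedness

**Theorem 3.1 (Signed copies).** *For every pair $(q,w)$ and every bounded measurable $h$, the output of Algorithm 3.1 satisfies*

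$$
\mathbb E[S(h)]=\mu^{\otimes n}(h),\qquad \|S\|\le\frac{2n}{m}-1.
$$

*If changing one argument changes $h$ by at most $c/n$, then also $|S(h)-h(\mathbf Z)|\le c$.*

*Proof.* The lower bound on $a_J$ gives $G\le n/m-1$ and $GJ\le n$. The first inequality bounds $\|S\|\le1+2G$. The second gives the last assertion, because $\mathbf Z$ and $\mathbf Z'$ differ in at most $J$ entries.

For the expectation, step 4 amounts to symmetrizing $h$. We may thus assume that $h$ is symmetric and omit that step. Put $T_k=\mu_k^{\otimes n}(h)$, with $T_k=0$ if $F_k=0$. We claim that

$$
\mathbb E[S(h);\,K=k]=F_k^mT_k-F_{k-1}^mT_{k-1}.\tag{3.1}
$$

Both sides vanish if $p_k=0$. If $F_{k-1}=0<F_k$, the event $K=k$ has probability $F_k^m$. On this event $J=n$, $G=0$ and $\mathbf Z\sim\mu_k^{\otimes n}$, so (3.1) holds.

Suppose now that $p_k>0$ and $F_{k-1}>0$. Performing the replacement in step 3 even when $G=0$ does not change $S$. We can then replace $G$ by its conditional mean $g$, which gives

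$$
\mathbb E[S(h);\,K=k]=\mathbb E\Big[h(\mathbf Z')+\frac{h(\mathbf Z)-h(\mathbf Z')}{a_J};\,K=k\Big].
$$

Let $\mathbf Y\sim\mu_k^{\otimes n}$, let $J$ now count its entries in band $k$, and form $\mathbf Y'$ by replacing those entries with draws from $\mu_{k-1}$. Let $M$ be the event that one of the first $m$ entries is replaced. The law of $(\mathbf Z,\mathbf Z')$ restricted to $\{K=k\}$ is $F_k^m$ times the law of $(\mathbf Y,\mathbf Y')$ restricted to $M$.

Given the set of replaced positions, $\mathbf Y'$ has law $\mu_{k-1}^{\otimes n}$. Hence

$$
\mathbb E[h(\mathbf Y');M]=(1-r_k^m)\,T_{k-1}.
$$

The pairs $(Y_i,Y_i')$ are independent and identically distributed. Given their unordered collection, which determines $J$, $h(\mathbf Y)$ and $h(\mathbf Y')$, the event $M$ has probability $a_J$. Since $\mathbf Y=\mathbf Y'$ when $J=0$,

$$
\mathbb E\Big[\frac{h(\mathbf Y)-h(\mathbf Y')}{a_J};M\Big]=\mathbb E[h(\mathbf Y)-h(\mathbf Y')]=T_k-T_{k-1}.
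$$

Adding the last two displays and multiplying by $F_k^m$ proves (3.1).

Finally, $F_k^mT_k$ tends to zero as $k\to-\infty$ and to $\mu^{\otimes n}(h)$ as $k\to\infty$. Summing (3.1) over $k$ completes the proof. ∎

**Remark 3.2 (Nested expectations).** The growth of $\|S\|$ with $n$ is harmless for Lipschitz functions of bounded sample means. For example, value-of-information calculations [9] use $h(\mathbf z)=\max_a n^{-1}\sum_if_a(z_i)$. If $0\le f_a\le1$, then $S(h)\in[-1,2]$ for every $n$. Its mean is exactly that of the estimator based on $n$ independent posterior draws.

### 3.2. Computational cost

Let $\tau$ be the total number of proposals drawn.

**Proposition 3.3 (Expected number of proposals).** *For $m=1$,*

$$
\mathbb E[\tau\mid Z_1]\le\tfrac32(n-1)\,\lambda_K/F_K,\qquad \mathbb E[\tau]\le6(n-1)\,\mu(W).\tag{3.2}
$$

*Proof.* Condition on $Z_1$. Step 1 uses $(n-1)\lambda_K/F_K$ proposals on average. Given $\mathbf Z$, the replacement is performed with probability at most $g=(n-J)/J$. The expected number of replaced entries is therefore at most $\mathbb E[n-J\mid Z_1]=(n-1)r_K$. Each uses $\lambda_K/(2F_{K-1})$ proposals on average. This proves the first bound.

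For the second, note that $p_k/F_k=1-F_{k-1}/F_k\le\mu(\kappa\ge k)$. Hence

$$
\sum_{k:\,p_k>0}\frac{p_k\lambda_k}{F_k}\le\sum_k\lambda_k\,\mu(\kappa\ge k)=2\mu(\lambda_\kappa)\le4\mu(W).\qquad∎
$$

Ordinary rejection sampling with the best possible envelope uses $\operatorname{ess\,sup}W\ge\mu(W)$ proposals per draw on average. Thus Algorithm 3.1 is within a factor of six of that cost whenever an envelope exists, without knowing it.

### 3.3. Optimality

A *copying procedure* receives $m$ independent samples from $\mu$, draws independent proposals from $q$, and may use auxiliary randomness. It stops after an almost surely finite number $\tau$ of proposals. It returns a signed measure $S$ with $\mathbb E[S(h)]=\mu^{\otimes n}(h)$ for all bounded measurable $h$.

**Theorem 3.4 (The constant $2n/m-1$ is optimal).** *Let the state space be $\{1,2,\dots\}$, and let $w(z)=z$. Suppose that one copying procedure, which accesses $q$ only through its inputs and proposals, is valid for every finitely supported $q$ and always has $\|S\|\le B$. Then $B\ge2n/m-1$. If $m=0$, no finite $B$ is possible.*

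*Proof.* Let $h$ equal $-1$ at $(1,\dots,1)$ and $+1$ elsewhere. For $q=\delta_1$, we have $\mathbb E[S(h)]=-1$.

Fix $\varepsilon\in(0,1)$. For $L\ge2$, let $q_L$ be the law on $\{1,L\}$ with $q_L(\{L\})/q_L(\{1\})=\varepsilon/\{(1-\varepsilon)L\}$. Its target is $(1-\varepsilon)\delta_1+\varepsilon\delta_L$, so $\mathbb E[S(h)]=1-2(1-\varepsilon)^n$.

With probability $(1-\varepsilon)^m$, all inputs equal $1$. Conditional on this event, the run can be coupled with the run under $\delta_1$ so that the two agree until a proposal equals $L$. The latter run stops almost surely, and $q_L(\{L\})\to0$. Since $|S(h)|\le B$, the conditional mean of $S(h)$ tends to $-1$ as $L\to\infty$. Therefore

$$
1-2(1-\varepsilon)^n\le-(1-\varepsilon)^m+B\{1-(1-\varepsilon)^m\}.
$$

This is impossible for $m=0$. For $m\ge1$, it reads

$$
B\ge2\,\frac{1-(1-\varepsilon)^n}{1-(1-\varepsilon)^m}-1,
$$

and we let $\varepsilon\to0$. ∎

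An ordinary exact sampler would have $B=1$. Both the negative weight and the initial exact sample are therefore necessary. The next result shows that the work bound is also close to optimal for each individual target.

**Proposition 3.5 (Necessary work).** *Let $m=1$, and let $q$ be atomless. Consider any copying procedure, possibly tailored to $(q,w)$, with $\|S\|\le B$ and with $S$ supported on tuples formed from the input and the proposals. Then*

$$
\mathbb E[\tau]\ge B^{-1}\sup_{t>0}\,t\,\mu(W>t).
$$

*Proof.* Let $E=\{W>t\}$, and let $h$ indicate that the first two arguments are distinct points of $E$. Then $\mathbb E[S(h)]=\mu(E)^2$. On the other hand, $S(h)=0$ unless some proposal lies in $E$. By Wald's identity, this has probability at most $q(E)\mathbb E[\tau]\le\mu(E)\mathbb E[\tau]/t$. Thus $\mu(E)^2\le B\mu(E)\mathbb E[\tau]/t$. ∎

## 4. Estimation of Shapley effects

### 4.1. Contribution estimates

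For each $u\subseteq[d]$, suppose that we have a weight function $w_u$ and a proposal kernel $q_u^x$. The proposal fixes the coordinates in $-u$ and depends on $x$ only through $x_{-u}$. We assume that, for $\rho$-almost every $x$,

$$
\mathcal L(X\mid X_{-u}=x_{-u})=W_u\,q_u^x,\qquad W_u=w_u/q_u^x(w_u).\tag{4.1}
$$

For $u=\emptyset$, we take $q_u^x=\delta_x$ and $w_u=1$.

Assumption (4.1) holds for the generative and separation-of-variables proposals of [10, Sections 4.3 and 4.4], the latter on the latent space. It also holds whenever $\rho$ has a density, known up to a constant, with respect to a product of laws that we can sample. In that case $q_u^x$ redraws the coordinates in $u$ from those laws, and $w_u$ is the unnormalized density.

> **Algorithm 4.1 (One contribution vector).**
>
> 1. Draw $X\sim\rho$, a uniform permutation $\pi$, and an i.i.d. stream of random numbers, all independently.
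> 2. For $\ell=1,\dots,d$, use the pair $(q_u^X,w_u)$ with $u=U_\ell$, and read the stream from its beginning. Put $K=\kappa(X)$ and draw $Z\sim\mu_K$ by (2.2). If $\kappa(Z)<K$, continue along the stream to draw $Z'\sim\mu_{K-1}$. Define $A_\ell$ by (1.1).
> 3. With $A_0=0$, return $D_{\pi(\ell)}=A_\ell-A_{\ell-1}$ for $\ell=1,\dots,d$.

Sharing the stream is the cross-level coupling of [10]. The response is evaluated only at $X$ and at accepted points, so at most $2d+1$ evaluations are made.

### 4.2. Unbiasedness and variance bounds

**Theorem 4.1 (Bounds that do not depend on the input dependence).** *Assume (4.1) and $f\in L^2(\rho)$. Then Algorithm 4.1 terminates almost surely, and*

$$
\mathbb E[A_\ell\mid\pi]=C(U_\ell),\qquad\mathbb E[D_j]=\phi_j,\qquad\sum_jD_j=A_d .
$$

*With $M_4=\mathbb E[\{f(X)-\rho(f)\}^4]$,*

$$
\mathbb E[A_\ell^2\mid\pi]\le38M_4,\qquad\mathbb V[D_j]\le152M_4.
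$$

*If $f$ is bounded, then $-\omega^2/4\le A_\ell\le\omega^2$.*

*Proof.* Condition on $\pi$ and $X_{-U_\ell}$. We are then in the setting of Section 2.2, with $X\sim\mu$. Write $A=A_\ell$.

First let $f$ be bounded. Apply Theorem 3.1 with $m=1$, $n=2$ and $h(y,z)=\{f(y)-f(z)\}^2/2$. If $\kappa(Z)=K$, then $S(h)=A$. Otherwise $S(h)=2h(X,Z)-h(Z',Z)$, and $Z,Z'$ are exchangeable given $X$ and this event. Thus $S(h)$ has the same conditional mean as

$$
h(X,Z)+h(X,Z')-h(Z,Z')=A.
$$

It follows that $\mathbb E[A]=\mathbb V_\mu[f]$.

Let $\beta_k=\mu(\,\cdot\mid\kappa=k)$. Written out for a bounded function $g$, the identity just proved is

$$
\mathbb V_\mu[g]=\sum_kp_k\Big\{(1-r_k)\mathbb V_{\beta_k}[g]+r_k\,\beta_k\big(\{g-\mu_{k-1}(g)\}^2\big)\Big\},
$$

where terms with zero coefficient are omitted. Dropping the first term and using Minkowski's inequality gives the Hardy-type bound

$$
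\sum_kp_kr_k\,\mu_{k-1}(g)^2\le4\mu(g^2).\tag{4.2}
$$

By monotone convergence, (4.2) holds for every $g\ge0$.

Now let $f$ be arbitrary and $s\in\{1,2\}$. Given $K=\kappa(Z)=k$, the points $X$ and $Z$ are independent with law $\beta_k$. The first case of (1.1) therefore contributes at most $2^s\mu(|f|^{2s})$ to $\mathbb E|A|^s$. The second case contributes

$$
\begin{aligned}
\sum_kp_kr_k\int\mu_{k-1}\big(|f(x)-f|^s\big)^2\,\beta_k(dx)
&\le\sum_kp_kr_k\,\beta_k\Big(\big\{|f|+\mu_{k-1}(|f|^s)^{1/s}\big\}^{2s}\Big)\\
&\le(1+2^{1/s})^{2s}\,\mu(|f|^{2s}).
\end{aligned}
$$

Here we used Minkowski's inequality in $L^s$, then in $L^{2s}$, and (4.2) with $g=|f|^s$. Consequently,

$$
\mathbb E|A|\le11\mu(f^2),\qquad\mathbb E[A^2]\le38\mu(f^4).
$$

Clipping $f$ to an interval does not increase $|A|$. Dominated convergence thus extends $\mathbb E[A]=\mathbb V_\mu[f]$ to $f\in L^2(\mu)$.

Since $A$ is unchanged by adding a constant to $f$, we may assume that $\rho(f)=0$. Integrating over $X_{-U_\ell}$ gives the mean and second-moment statements for $A_\ell$. Those for $D_j$ follow from (2.1) and $(a-b)^2\le2a^2+2b^2$. The range of $A_\ell$ is read from (1.1). ∎

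The benefit of cross-level coupling for independent inputs [10, Section 3.5] is retained, and it now takes the form of a deterministic bound.

**Proposition 4.2 (Variation in one independent input).** *Let $f$ be bounded, and let $\delta_j$ be the supremum of the changes in $f$ caused by changing coordinate $j$ alone. Suppose that, for every $u\not\ni j$, the shared stream produces proposals for $u$ and $u\cup\{j\}$ that agree outside $j$, together with common acceptance uniforms. Suppose also that $w_u(z)=w_{u\cup\{j\}}(z')$ whenever $z$ and $z'$ agree outside $j$. Then $|D_j|\le2\omega\delta_j$.*

*Proof.* The two adjacent levels have the same $K$, make the same acceptance decisions, and use the same case of (1.1). Corresponding response differences are bounded by $\omega$ and differ by at most $\delta_j$. ∎

If all inputs are independent, we may take $w_u=1$. The first proposal is then accepted, and Algorithm 4.1 reduces to the coordinate-swapping estimator of [7].

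### 4.3. Computational cost

By Proposition 3.3, the level with $U_\ell=u$ uses at most $6\,\mathbb E[W_u(X)]$ proposals on average. This quantity may be infinite, in which case we use randomized truncation, as in [15].

Draw one independent integer $R$ with $\mathbb P(R\ge t)=t^{-1/2}$ for $t=1,2,\dots$, and abandon each level after $R$ proposals. If $\tau_\ell$ is the number of proposals that level $\ell$ would need, set

$$
A_\ell^R=\sqrt{\tau_\ell}\;\mathbf 1\{\tau_\ell\le R\}\,A_\ell,\qquad A_0^R=0,\qquad D^R_{\pi(\ell)}=A^R_\ell-A^R_{\ell-1}.
$$

**Theorem 4.3 (A moment of order $3/2$ suffices).** *Let $f$ be bounded, and put*

$$
\Gamma=\max_u\mathbb E\big[W_u(X)^{1/2}\big]=\max_u\mathbb E\big[q_u^X(W_u^{3/2})\big].
$$

*Then $\mathbb E[D_j^R]=\phi_j$ and $\mathbb V[D_j^R]\le14\,\omega^4\Gamma$. The expected total number of proposals is at most $7d\,\Gamma$.*

*Proof.* Averaging over $R$ alone gives

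$$
\mathbb E_R[A_\ell^R]=A_\ell,\qquad\mathbb E_R[(A_\ell^R)^2]\le\omega^4\sqrt{\tau_\ell},\qquad\mathbb E_R[\min(\tau_\ell,R)]\le2\sqrt{\tau_\ell}.
$$

Condition on $\pi$ and $X_{-U_\ell}$. The factor $\lambda_k^{1/2}$ increases with $k$, whereas $F_k^{-1/2}$ decreases. By (3.2), Jensen's inequality and Chebyshev's association inequality,

$$
\mathbb E\sqrt{\tau_\ell}\le\sqrt{3/2}\;\mu(\lambda_\kappa^{1/2})\,\mu(F_\kappa^{-1/2})\le2\sqrt3\,\mu(W^{1/2}).
$$

The last step uses $\lambda_\kappa\le2W$ and $\sum_kp_kF_k^{-1/2}\le\int_0^1t^{-1/2}dt=2$. Hence $\mathbb E[\sqrt{\tau_\ell}\mid\pi]\le2\sqrt3\,\Gamma$. The claims follow because $8\sqrt3<14$ and $4\sqrt3<7$. ∎

### 4.4. Use of Markov kernels

Simple proposals can have exponentially large weights in high dimension. Markov kernels can then be used to improve the proposal, and their mixing affects only the work bound.

Fix the retained coordinates, and suppose that the conditional target is proportional to $e^H\nu_0$, where $\nu_0$ can be sampled. For $t=1,\dots,T$, let $\nu_t\propto e^{tH/T}\nu_0$, and let $P_t$ be a $\nu_t$-invariant kernel with time reversal $P_t^*$. Annealed importance sampling [12] proposes a path with $z_0\sim\nu_0$ and $z_t\sim P_t(z_{t-1},\cdot)$. Its weight is $w=\exp\{T^{-1}\sum_{t<T}H(z_t)\}$.

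Repeated use of $\nu_t(dz)P_t(z,dz')=\nu_t(dz')P_t^*(z',dz)$ shows that the weighted path law is

$$
\mu=\nu_T(dz_T)\prod_{t=1}^TP_t^*(z_t,dz_{t-1}).
$$

As in [8], running the reversed kernels from $z_T=X$ gives one exact sample from $\mu$. Theorem 4.1 therefore applies on path space, with $f$ evaluated at the endpoint, for any invariant kernels and any $T$.

**Proposition 4.4 (Annealed proposals).** *Suppose that $\sup H-\inf H\le\Lambda$, where $\Lambda\ge1$, and that $T\ge8\Lambda^2$. Suppose also that $|P_t(z,E)-\nu_t(E)|\le\Lambda/T$ for all $t$, $z$ and $E$. Then $\mu(W)\le e$, so a level uses at most $6e$ proposed paths on average.*

*Proof.* Put $\delta=\Lambda/T\le1$ and $g_t=d\nu_{t+1}/d\nu_t$, so that $W=\prod_{t<T}g_t(z_t)$. We have $\nu_t(g_t)=1$ and $\sup g_t\le e^\delta\inf g_t$. The ranges of $g_t$ and $g_t^2$ thus have widths at most $2\delta$ and $7\delta$, respectively. In particular, $\nu_t(g_t^2)\le1+\delta^2$.

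Under the proposal, the mean of $g_t(z_t)^2$ given the past is therefore at most $1+8\delta^2$. Hence $\mu(W)=q(W^2)\le(1+8\delta^2)^T\le e$. ∎

The exact outer sample also helps when there are no weights and only a meeting coupling is available, as in the general setting of [10]. Fix the retained coordinates, and let $P$ leave the conditional target $\mu$ invariant. Run two coupled $P$-chains from $\xi_0=X$ and from an independent $\eta_0\sim\nu_0$, and suppose that they agree from a finite time $\zeta$ on. Let $(\eta_t')$ be an independent $P$-chain started from $\nu_0$.

With $t_i=2^i-1$, $I=\lceil\log_2(1+\zeta)\rceil$ and $b_i=f(\xi_{t_i})-f(\eta_{t_i})$, define

$$
A^{\rm mc}=b_0\{f(X)-f(\eta_0')\}-\sum_{i=0}^{I-1}(b_i+b_{i+1})\{f(\eta'_{t_{i+1}})-f(\eta'_{t_i})\}.
$$

This uses at most $4\zeta$ transitions and $3I+3$ response evaluations.

**Proposition 4.5 (Logarithmic dependence on the meeting time).** *If $f$ is bounded, then $|A^{\rm mc}|\le(1+2I)\omega^2$. If also $\mathbb E[\log(1+\zeta)]<\infty$, then $\mathbb E[A^{\rm mc}]=\mathbb V_\mu[f]$.*

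*Proof.* The bound follows term by term. Since $(\xi_t)$ is stationary, $e_i:=\mathbb E[b_i]=\mu(f)-\mathbb E[f(\eta'_{t_i})]$, and $|e_i|\le\omega\,\mathbb P(\zeta>t_i)\to0$.

The first term of $A^{\rm mc}$ has mean $\mathbb V_\mu[f]+e_0^2$. As $b_i=0$ for $i\ge I$, the sum can be extended to all $i\ge0$. By independence, its $i$-th term has mean $(e_i+e_{i+1})(e_i-e_{i+1})=e_i^2-e_{i+1}^2$. Fubini's theorem applies because $\mathbb E[I]<\infty$, so the sum has mean $e_0^2$. ∎

A second moment of $\log(1+\zeta)$ thus suffices for finite variance. Note that $\zeta$ is the meeting time with an independently started chain, which differs from the lagged meeting time in [10].

## 5. Examples

### 5.1. A hierarchical exponential model

Let $\Theta\sim\mathrm{Exp}(1)$, and let the load $Y$ be exponential with rate $\Theta$. Take $X=(\Theta,Y)$ and $f=\mathbf 1\{\Theta Y\le1\}$. Only $u=\{1\}$ reverses the generative order. For this set we propose from the prior, with weight $\theta e^{-\theta y}$. The other sets are sampled exactly, with weight one.

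**Proposition 5.1 (Separation from coupled MCMC).** *In this model, $\Gamma\le\pi/\sqrt e<2$. In contrast, rejection sampling from the prior has infinite expected cost, even with the best envelope for each $y$. The estimator of [10], with the prior as independence proposal and any fixed averaging window, has infinite second moment.*

*Proof.* The density of $Y$ is $(1+y)^{-2}$, so

$$
W=(1+y)^2\theta e^{-\theta y},\qquad \sup_\theta W=\frac{(1+y)^2}{ey}.
$$

This supremum has infinite mean, whereas

$$
\mathbb E\sqrt W\le\int_0^\infty\frac{dy}{(1+y)\sqrt{ey}}=\frac{\pi}{\sqrt e}.
$$

In [10], both chains start at $x$, the main chain is advanced once, and later updates share the proposal and the uniform $V$. Write $\psi(z)=\{f(x)-f(z)\}^2/2$. The level estimate is a nonnegative time average plus the terms $\psi(Z_t)-\psi(\widetilde Z_{t-1})$ before meeting. Their coefficients are nonnegative and equal one for $t>b$, where $b$ is the end of the window.

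Fix $y\ge\max(8,4b)$, and use the coordinate $v=\theta y$. The weight is proportional to $ve^{-v}$, which lies in $[1/4,1/e]$ on $[1/2,2]$. The proposal density is at most $1/y$ everywhere and at least $3/(4y)$ on $[1/2,2]$.

Suppose that both chains lie in $[1/2,2]$. An update moves one of them only if $V\le4v'e^{-v'}$, which has probability at most $4/y$. It makes them meet if $v'\in[1/2,2]$ and $V\le1/2$, which has probability at least $1/(2y)$.

Let the outer draw have $v\in[1/2,1]$. With probability at least $3/(8y)$, the first update moves the main chain into $(1,2]$. Suppose that the next $s$ updates move neither chain and that the following one makes them meet. Each correction term then equals $1/2$, so the level estimate is at least $(s+1-b)/2$.

There are at least $y/4$ integers $s\in[y/2,y]$. They give disjoint events on which the estimate is at least $y/8$. Each has probability at least

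$$
\frac3{8y}\Big(1-\frac4y\Big)^y\frac1{2y}\ge\frac{3}{2^{12}y^2}.
$$

The conditional second moment is therefore at least $cy$, with an absolute constant $c>0$.

Finally, $\Theta Y\sim\mathrm{Exp}(1)$ is independent of $\Theta$, and $\mathbb E[1/\Theta]=\infty$. Hence $Y$ has infinite integral over the outer draws considered. This level estimate is the contribution of $\Theta$ whenever $\Theta$ comes first in the permutation, which proves the claim. ∎

For the same model and proposal, Theorem 4.3 gives unbiased estimates with $\mathbb V[D_j^R]<28$. They use at most five response evaluations and fewer than $28$ proposals on average.

### 5.2. Ising model

Consider the Ising ring of [10, Section 4.2] with $d$ spins and a fixed $\beta$ satisfying $2\tanh|\beta|<1$. Let $\nu_0$ be the product law determined by the external fields, and let $H=\beta\sum_iz_iz_{i+1}$, so that $\Lambda=O(d)$.

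By the disagreement bound proved there, $s$ Gibbs sweeps from any state come within total variation distance $d(2\tanh|\beta|)^s$ of the conditional law. The same bound holds at every intermediate temperature. Proposition 4.4 thus applies with $T=O(d^2)$ and $s=O(\log d)$, the reversed kernels being sweeps in reverse order.

Each level needs $O(d^2\log d)$ sweeps on average. Coupled MCMC needs fewer sweeps in this rapidly mixing model. The gain here is a bounded estimator with at most two new response evaluations per level, which matters when the response dominates the cost.

## 6. Concluding remarks

One exact sample can take the place of a rejection envelope, provided that signed output is allowed. The optimal total weight for passing from $m$ samples to $n$ is $2n/m-1$. For Shapley effects, this separates two costs: the number of response evaluations and the variance bound of Algorithm 4.1 do not depend on the input dependence, which enters only through the number of proposals.

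Individual estimates can be negative, and our comparisons are analytical rather than numerical. For two copies, the upper and lower work bounds differ by the gap between $\mu(W)$ and $\sup_tt\,\mu(W>t)$, and we have not proved that the exponent $3/2$ is optimal. We also leave open whether the logarithm in Proposition 4.5 can be removed when only a meeting coupling is available.
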